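# Invariant Causal Discovery without Environment Labels: Reflections Are the Only Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant causal discovery learns a directed acyclic graph from environments that share their mechanisms and differ in their additive noise. It normally requires the environment of each sample to be known. We characterize when these labels can be discarded. The mechanisms are arbitrary measurable functions and there may be infinitely many hidden environments. In each of them the noise is symmetric and contains a Gaussian component of a fixed, arbitrarily small variance. Under a mild regularity condition, the pooled distribution determines the graph and the mechanisms, whatever the mechanisms are, **if and only if** the pooled noise has no reflection symmetry besides coordinate sign changes. Nonlinear mechanisms therefore add no exceptional noise laws to those of the linear case, and the exceptions are described by a list of Coxeter groups. No faithfulness or genericity is assumed. We also obtain a consistent label-free estimator. For finitely many Gaussian environments, it suffices that the ratio of the noise variances along each edge is not constant.

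## 1 Introduction

Causal discovery seeks the directed acyclic graph (DAG) that generated a set of observations. Heterogeneous data help, because causal mechanisms persist when the noise changes and spurious regressions usually do not. Wang et al. [1] built Differentiable Invariant Causal Discovery (DICD) on this principle. They proved identifiability for linear Gaussian systems in which each non-source node has a pair of environments differing only in its noise variance.

DICD needs an environment label for every sample, and its authors name the removal of this requirement as their next problem. Invariant learning without labels is impossible in general [9]. In the present setting, the hidden environment makes the noise terms dependent, so the pooled data need not satisfy any conditional independence implied by the graph. A wrong graph is also free to explain the data with environments of its own.

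Table 1 shows what can happen. In its last two rows the pair $(z_1+z_2,\,(z_1-z_2)/2)$ is invariant under sign changes. It can therefore serve as the noise of a reversed model,
$$Y=z_1+z_2,\qquad X=Y/2+(z_1-z_2)/2 .$$
In the last row, labels would expose this model, since the slope of $X$ on $Y$ is $1/5$ in one environment and $4/5$ in the other.

**Table 1.** The system $X=z_1$, $Y=X+z_2$, with two equally likely environments and centered Gaussian noise.

| Variances in $e_1$ | Variances in $e_2$ | Symmetries of the pooled noise | Identifiable without labels |
|---|---|---|---|
| $(1,1)$ | $(1,4)$ | sign changes only | yes |
| $(1,1)$ | $(4,4)$ | those of a circle | no |
| $(1,4)$ | $(4,1)$ | those of a square | no |

Both failures come from an extra mirror of the noise distribution. With nonlinear mechanisms one would expect many more failures, produced by curved mirrors whose direction and scale change from point to point. We show that any such symmetry forces a linear one.

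Our contributions are:

- A necessary and sufficient condition on the noise for label-free identifiability of all mechanisms, in any dimension (Theorem 4.1). It comes with a description of the exceptions and a simple sufficient condition on kurtoses.
- A label-free, nonlinear counterpart of the identifiability theorem of [1], under a weaker condition that two environments can meet for any graph (Theorem 4.2).
- A likelihood objective whose global minimizers consistently estimate the mechanisms (Theorem 3.1).

## 2 Preliminary

**Assumptions.** An unobserved environment $e$ is drawn from an arbitrary probability measure $\mu$, and
$$X_j=f_j(X)+z_j,\qquad j=1,\dots,d. \tag{1}$$
We call (1) a *model* if the following hold.

(i) The Borel map $f$ does not depend on $e$. In some *causal order*, each $f_j$ depends only on earlier variables.

(ii) Given $e$, the noises $z_j$ are independent. Their laws may depend on $e$ arbitrarily.

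(iii) There is a *noise floor* $c>0$: we have $z=\xi+\sqrt c\,N$, where $N$ is standard normal and independent of $(e,\xi)$.

The model is *symmetric* if, in addition:

(iv) Given $e$, each $z_j$ is symmetric about zero.

Write $q_j^e$ for the density of $z_j$ given $e$, and $\varphi_c$ for the density of $\mathcal N(0,cI)$. The map $x\mapsto x-f(x)$ is a bijection preserving Lebesgue measure. Hence the pooled densities of $z$ and $X$ are
$$q(z)=\int\prod_j q_j^e(z_j)\,d\mu(e),\qquad p(x)=q(x-f(x)).$$

The densities $q$ of symmetric models are exactly the convolutions $\pi*\varphi_c$ in which $\pi$ is a probability measure invariant under all coordinate sign changes. Indeed, given $\xi\sim\pi$, one may take $e=(|\xi_1|,\dots,|\xi_d|)$. Thus the magnitudes of the $\xi_j$ can be arbitrarily dependent.

One technical condition is imposed on the true model only.

**Definition 2.1.** The noise is *regular* if, for every $j$ and every bounded measurable $w>0$, the Fourier transform of $\int w(e)\,q_j^e\,d\mu(e)$ has unbounded support.

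This holds at node $j$ if $z_j$ has a finite exponential moment, since the transform is then analytic. It also holds if every $q_j^e$ has a positive Fourier transform. The second case covers Gaussian scale mixtures and symmetric infinitely divisible laws, so heavy tails are allowed.

**Task Formulation.** The graph $\mathcal G(f)$ has an edge $i\to j$ unless $f_j$ agrees almost everywhere (a.e.) with a function that does not depend on $x_i$. The children of $i$ form the set $Ch(i)$.

A symmetric model is *identifiable* if every symmetric model $(f',q')$ with the same pooled law has $f'=f$ a.e. The competitor may use any environments and any positive floor. Identifiability determines the graph, the mechanisms and the pooled noise law.

**Definition 2.2.** A nonzero vector $\alpha$ is a *root* of a function $F$ on an affine space if $F$ is invariant under a *reflection*
$$v\mapsto v-2\ell(v)\alpha,\qquad \ell\text{ affine},\quad \ell(v+\alpha)=\ell(v)+1 .$$
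A root is *oblique* if it has at least two nonzero coordinates.

No inner product is involved, so having an oblique root does not depend on the units of measurement. In a symmetric model every coordinate vector $\mathbf e_j$ is a root of $q$.

## 3 Methodology

Without labels, the environments must be fitted together with the mechanisms. Given samples $x_1,\dots,x_n$, consider
$$\min_{f,\pi}\ -\frac1n\sum_{i=1}^n\log\,(\pi*\varphi_c)\big(x_i-f(x_i)\big)\qquad\text{s.t. } \mathcal G(f)\in\text{DAG}, \tag{2}$$
where $\pi$ ranges over sign-invariant probability measures. By Carathéodory's theorem it suffices to use noise densities
$$\sum_{e=1}^{n+1}w_e\prod_{j=1}^d\tfrac12\big[\varphi_c(z_j-s_{ej})+\varphi_c(z_j+s_{ej})\big].$$
For linear mechanisms or smooth networks the objective is then differentiable, and acyclicity can be imposed as in [2], [3].

**Theorem 3.1.** *Let the samples be i.i.d. from an identifiable symmetric model with floor at least $c$ and $\mathbb E\log(1+|z|)<\infty$. Restrict (2) to a family $\{f_\vartheta\}$ of acyclic mechanisms containing the true $f$. Suppose that $\vartheta$ ranges over a compact metric space and that $f_\vartheta(x)$ is continuous in $\vartheta$ for each $x$. Then any sequence of minimizers $\hat\vartheta_n$ converges in probability to the set $\{\vartheta: f_\vartheta=f\text{ a.e.}\}$.*

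*Proof.* Allow sign-invariant subprobability measures $\pi$, which form a compact metrizable space under vague convergence. The density $(\pi*\varphi_c)(x-f_\vartheta(x))$ is continuous in $(\vartheta,\pi)$ and uniformly bounded. The expected log-likelihood at the truth is finite, by Gibbs' inequality against a density proportional to $(1+|z|)^{-d-1}$.

Under these conditions, Wald's theorem [20, Thm. 5.14] gives convergence to the set of maximizers of the expected log-likelihood. By Gibbs' inequality again, a maximizer reproduces $p$ a.e. It is therefore a symmetric model with the true pooled law, and $f_\vartheta=f$ a.e. ∎

## 4 Theoretical Analysis

It remains to decide when identifiability holds.

**Theorem 4.1.** *Fix regular symmetric noise with pooled density $q$. The following are equivalent.*

*(a) Every model with this noise is identifiable.*

*(b) Every linear model with this noise is identifiable.*

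*(c) The density $q$ has no oblique root.*

*Moreover, if a particular model $(f,q)$ is not identifiable, then for some node $L$ the density $q$ has an oblique root $\alpha$ with*
$$L\in\operatorname{supp}\alpha\subseteq\{L\}\cup Ch(L). \tag{3}$$

When (c) fails, the proof produces two linear models with the same pooled law and different graphs. The noise floor may be arbitrarily small, but Appendix A shows that it cannot be omitted.

The exceptional noise laws are very special.

**Corollary 4.1.** *Condition (c) fails exactly when, after rescaling the coordinates, $q$ is invariant under one of the Coxeter groups*
$$B_m,\quad D_{2k},\quad I_2(2k),\quad H_3,\quad H_4,\quad F_4,\quad E_7,\quad E_8\qquad(m,k\ge2),$$
*acting as a reflection group on a block of coordinates and fixing the others.*

**Corollary 4.2.** *Consider a regular symmetric model whose noise has finite fourth moments. Suppose that, within each set $\{L\}\cup Ch(L)$, the pooled kurtoses $\mathbb Ez_j^4/(\mathbb Ez_j^2)^2$ are distinct. Then the model is identifiable.*

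The last row of Table 1 can be resolved if the competitor must also have finitely many Gaussian environments. Call a model *finite Gaussian* if it has finitely many environments, each of positive probability, and Gaussian noise in each. The means are arbitrary, so symmetry is not required.

**Theorem 4.2.** *Consider a finite Gaussian model in which, for every edge $i\to j$, the ratio $\operatorname{Var}(z_i\mid e)/\operatorname{Var}(z_j\mid e)$ is not constant in $e$. Every finite Gaussian model with the same pooled law has the same graph, and the same mechanisms a.e. up to additive constants.*

The hypothesis of [1, Thm. 4.1] implies this ratio condition, since it changes the variance at the head of each edge while fixing the variance at its tail. The ratio condition cannot be dropped. If the noise is centered and the ratio is constant, the single-edge model $X_j=X_i+z_j$ has the same reverse regression in every environment, and is therefore reversible.

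We now outline the proof of Theorem 4.1, which has three steps. The full arguments are in Appendix C.

The first step shows that a competing model covers noise space with straight lines, along which the two noise densities agree.

**Lemma 4.1.** *Let $(f,q)$ be a regular model and $(f',q')$ a model with the same pooled law. Neither needs to be symmetric. Let $L$ be last in a causal order of $f'$. Write noise vectors as $(t,y)$, where $t$ is coordinate $L$ and $y\in\mathbb R^{d-1}$ lists the others in a causal order of $f$.*

*There are Borel functions $a_k(b)=a_k(b_1,\dots,b_{k-1})$ such that, for a.e. $b\in\mathbb R^{d-1}$ and some $g(b),y'(b)$,*
$$q\big(t,\ b+t\,a(b)\big)=q'\big(t-g(b),\ y'(b)\big)\qquad\text{for all }t. \tag{4}$$
*Furthermore, $a_k=0$ a.e. exactly when the node of $y_k$ is not a child of $L$ in $\mathcal G(f)$.*

If the competitor is symmetric, then $q$ is symmetric along almost every one of these lines. However, their directions vary with $b$ in an arbitrary measurable way.

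The second step shows that the symmetries of parallel slices preserve one common quadratic form. Let $\mathcal S$ denote the class of functions $\pi*\varphi_c$, where $c>0$ and $\pi$ is a nonzero finite positive measure.

**Lemma 4.2.** *Let $Q\in\mathcal S$ on $\mathbb R\times\mathbb R^m$. There is a nonzero positive semidefinite matrix $S$ such that, for a.e. $u$, the linear part $\rho$ of every affine symmetry of $Q(u,\cdot)$ satisfies $\rho^\top S\rho=S$.*

The third step uses this form to extend a reflection from a slice to the whole space.

**Lemma 4.3.** *Let $Q(u,v)\in\mathcal S$, where $v=(t,y)$ and $Q$ is even in each coordinate of $y$. Let $K$ be a set of coordinates of $v$ containing $t$. Suppose that there is a linear function $\lambda(u,v)$ with two properties:*

- *$\lambda(0,\alpha)\ne0$ whenever $\operatorname{supp}\alpha=K$;*
- *the image of $Q\,du\,dv$ under $\lambda$ has a Fourier transform of unbounded support.*

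*Then, for a.e. $u$, every root $\alpha$ of $Q(u,\cdot)$ with support $K$ gives a root $(0,\alpha)$ of $Q$.*

Applying Lemma 4.3 once for each dimension yields the following statement, from which Theorem 4.1 follows.

**Theorem 4.3.** *Let $q$ be the pooled density of regular symmetric noise, and let $a_k(b)=a_k(b_1,\dots,b_{k-1})$ be Borel. Suppose that for a.e. $b$ the function $t\mapsto q(t,b+t\,a(b))$ is symmetric about some point. Then $(1,a(b))$ is a root of $q$ for a.e. $b$.*

## 5 Related Work

**Labelled environments.** Invariant prediction [4], regression invariance [5] and DICD [1] compare known environments. Jalaldoust et al. [6] extend the comparison to bijective mechanisms. Montagna [7] identifies nonlinear graphs from three environments with Gaussian noise. Montagna and Locatello [8] remove Gaussianity, under faithfulness and a variability condition. The last three works allow non-additive noise, but all of these methods need labels.

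**Hidden environments.** Kivva et al. [10] identify piecewise affine maps of discrete Gaussian mixtures without auxiliary information. This is the closest precedent for Theorem 4.2. Xu et al. [11] apply it to linear causal models with hidden domains. Wu [12] studies unlabelled Gaussian-mixture latent models through their symmetries, and Hu et al. [13] study bivariate mixtures whose mechanism changes. Theorem 4.1 allows arbitrary measurable mechanisms, non-Gaussian noise and a continuum of environments.

**Additive noise and dependent sources.** Classical identifiability results for additive noise [17]–[19] require independent noise, which pooling generally destroys. For linear mixing, Hyvärinen and Hurri [14] allow dependent variances, and Mesters and Zwiernik [15] prove generic identifiability from sign-invariant moment tensors. Ribot et al. [16] do so under pairwise mean independence. They give the distinct-kurtosis criterion for linear mixing, and they point out the spherical and square counterexamples. These linear results are the closest to Theorem 4.1. To our knowledge, neither the exact criterion nor its validity for nonlinear mechanisms was known.

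**Techniques.** The use of Hadamard factorization in Lemma C.1 follows the classical proof of Cramér's decomposition theorem. Lemma 4.2 adapts Lelong's principle that growth in one variable is essentially independent of a holomorphic parameter [23]. The dichotomy between finite reflection groups and the full orthogonal group is due to Eaton and Perlman [21].

## 6 Conclusion and Future Work

For regular symmetric additive noise with a Gaussian floor, pooled data determine all causal mechanisms unless the noise has an oblique reflection. Within this class, this settles when the environment labels of invariant causal discovery can be dropped for every choice of mechanisms.

The results are theoretical, and we report no experiments. Theorem 3.1 concerns global minimizers and gives neither a rate nor an optimization guarantee. Asymmetric noise is covered only in the finite Gaussian case. A natural next problem is to bound the sample size in terms of the distance of $q$ from the exceptional laws.

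## Appendix A: An Example without a Noise Floor

Let $p(x,y)\propto[2\cosh(x-y)+\cosh(x+y)]^{-1}$, and define $f$ by $\tanh f(x)=\frac13\tanh x$. Then
$$2\cosh(x-y)+\cosh(x+y)=\sqrt{1+8\cosh^2x}\ \cosh(y-f(x)).$$
Hence $X=z_1$ and $Y=f(X)+z_2$. The noises are independent and symmetric, with densities proportional to $(1+8\cosh^2z_1)^{-1/2}$ and $1/\cosh z_2$. Both have exponential moments. Since $p(x,y)=p(y,x)$, the reversed model fits equally well. Reversible pairs of this kind are studied in [19].

Nevertheless there is no oblique root. By the Darmois–Skitovich theorem, a linear symmetry of two independent non-Gaussian variables can only permute and rescale them. An oblique reflection would thus make $z_1$ a rescaled copy of $z_2$ in law. Their tails force the scale to be one, and their densities differ. So Theorem 4.1 is false without assumption (iii).

## Appendix B: Notations and Basic Facts

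We write $\hat F(\theta)=\int\exp(i\theta\cdot v)F(v)\,dv$. A *monomial* matrix has exactly one nonzero entry in each row and column.

**(F1)** Members of $\mathcal S$ are positive, integrable and real-analytic, and the constant $c$ can always be decreased. The class is closed under integrating out coordinates. It is also closed under composition with injective affine maps: completing the square gives a finite measure convolved with a nondegenerate Gaussian, and such a Gaussian has an isotropic Gaussian factor.

**(F2)** Let $v\mapsto\rho v+v_0$ be an invertible affine symmetry of $F\in\mathcal S$. Then $|\det\rho|=1$ and $|\hat F(\rho^\top\theta)|=|\hat F(\theta)|$. Therefore, for every $\varepsilon>0$, the positive definite matrix
$$S_\varepsilon(F)=\int\theta\theta^\top|\hat F(\theta)|^\varepsilon\,d\theta$$
satisfies $\rho^\top S_\varepsilon(F)\rho=S_\varepsilon(F)$.

The translations $v_0$ are bounded, because a ball carrying more than half of the mass must meet its image. So the affine symmetries form a compact group. In particular, a nonzero limit of roots is a root.

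**(F3)** A reflection with root $\alpha$ has linear part $\rho=I-2\alpha\beta^\top$, where $\beta^\top\alpha=1$. If $S$ is symmetric and $\rho^\top S\rho=S$, then $\rho^\top S=S\rho$. Applying both sides to $\alpha$ gives
$$(\alpha^\top S\alpha)\,\beta=S\alpha. \tag{5}$$
If $F$ is even in all coordinates but at most one, then $S_1(F)$ is diagonal. By (5), $\alpha$ and $\beta$ then have the same support.

**(F4)** If $F\in\mathcal S$ and $F(-v)=F(v)$, every reflection $r(v)=\rho v+s\alpha$ preserving $F$ is linear. Indeed, $F$ is invariant under the translation $-r(-r(v))=v-2s\alpha$, so $s=0$.

## Appendix C: Proof of Theorem 4.1

### C.1 A lemma on shifts

A *smooth family* is a family of measures on $\mathbb R$ of the form
$$P_u(dy)=\int\varphi_c(u-u_0)\,\pi(du_0,dy),$$
where $\pi$ is a nonzero finite positive measure on $\mathbb R^2$. If $Q\in\mathcal S$, the images of $Q(u,v)\,dv$ under a fixed linear function of $v$ form a smooth family.

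**Lemma C.1.** *Let $P,P'$ be smooth families and let $E\subseteq\mathbb R$ be uncountable. Suppose that $P_u$ is the translate of $P'_u$ by $g(u)$ for every $u\in E$. Then either $g$ is affine on $E$, or there is $\theta_0$ such that $\hat P_u(\theta)=\hat P'_u(\theta)=0$ for all $u$ and all $|\theta|>\theta_0$.*

*Proof.* Use a common $c$ for both families. The functions $M(u,\theta)=\hat P_u(\theta)$ and $M'(u,\theta)=\hat P'_u(\theta)$ are continuous in $\theta$, entire in $u$, and bounded by $C\exp(|u|^2/2c)$. We have
$$M(u,\theta)=\exp(i\theta g(u))\,M'(u,\theta),\qquad u\in E. \tag{6}$$

Choose $\delta>0$ such that $M(0,\theta)M'(0,\theta)\ne0$ for $0\le\theta\le\delta$. Let $R_n$ be the meromorphic function $M(\cdot,\delta/n)/M'(\cdot,\delta/n)$. By (6), $R_n^n=R_1$ on an uncountable set, and hence everywhere. The order of $R_1$ at any point is thus divisible by every $n$. So $R_1$ has no zeros or poles.

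The entire functions $M(\cdot,\delta)$ and $M'(\cdot,\delta)$ therefore have the same zeros, with multiplicity, and both have order at most two. Hadamard's theorem gives $R_1=\exp(i\delta G)$ for a polynomial $G$ of degree at most two. Consequently $R_n$ is a constant multiple of $\exp(i\delta G/n)$.

Fix $u,u'\in E$. For large $n$, $M'(\cdot,\delta/n)$ is nonzero at both points, so
$$\exp\!\Big(\frac{i\delta}{n}\big[(g-G)(u)-(g-G)(u')\big]\Big)=1 .$$
The bracket must vanish. Thus $g$ agrees on $E$ with a real polynomial $g_2u^2+g_1u+g_0$. With this polynomial in place of $g$, (6) holds for all complex $u$.

Suppose that $g_2\ne0$. The bounds on $M$ and $M'$ together give
$$\log|M(u,\theta)|\le\log C+\frac{|u|^2}{2c}-\max\{0,\ \theta\operatorname{Im}g(u)\}.$$
The mean of the right side over $|u|=r$ is $\big(\frac1{2c}-\frac{|\theta g_2|}{\pi}\big)r^2+O(r)$. It tends to $-\infty$ when $|\theta|>\theta_0:=\pi/(2c|g_2|)$. Circular means of the log-modulus of a nonzero entire function are nondecreasing. Hence $M(\cdot,\theta)\equiv0$, and (6) gives $M'(\cdot,\theta)\equiv0$. ∎

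### C.2 Proof of Lemma 4.1

Number the variables in a causal order of $f$. Changing a mechanism on a Lebesgue-null set does not change the pooled law. We show by induction on $k$ that $f_k$ has a version that is affine in $x_L$ when its other arguments are fixed. This is trivial for $k\le L$.

Let $k>L$, and use such versions for all earlier mechanisms. Put $u=x_L$ and $w=(x_j)_{j<k,\,j\ne L}$. For fixed $w$, the earlier residuals $z_{<k}(w,u)$ form an injective affine function of $u$. Let $q_{\le k}$ be the density of $z_{\le k}$. By (F1),
$$P'_u(dy)=q_{\le k}\big(z_{<k}(w,u),\,y\big)\,dy$$
is a smooth family. Each $\hat P'_u$ has unbounded support, by regularity with the weight $\prod_{j<k}q_j^e(z_j(w,u))$.

In the second model $L$ is last. So $X_L=U+\sqrt{c'}N$, where $N$ is independent of $(U,X_{-L})$. Condition $(U,X_k)$ on $W=(X_j)_{j<k,\,j\ne L}$. This writes the law of $(W,X_L,X_k)$ as $dw\,du\,P_u(dx_k)$, where $P$ is a smooth family for a.e. $w$.

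The two models have the same law. Hence, for a.e. $w$ and a.e. $u$, $P_u$ is the translate of $P'_u$ by $f_k(w,u)$. By Lemma C.1, $f_k(w,\cdot)$ is affine a.e. Its slope is the a.e. value of $f_k(w,u+1)-f_k(w,u)$, which is measurable in $w$ by Fubini's theorem. The intercept is measurable for the same reason. This completes the induction.

Now fix $x_{-L}$ and vary $x_L$, using $t=x_L-f_L(x)$ as the parameter. The other residuals trace a line $y=b+ta$. Each coordinate of $b$ equals the corresponding coordinate of $x_{-L}$ plus a function of the earlier ones. So $x_{-L}\mapsto b$ is a triangular Borel bijection preserving Lebesgue measure.

The number $a_k$ is minus the slope in $x_L$ of the corresponding mechanism. It is therefore a function of $b_{<k}$, and it vanishes a.e. exactly for non-children of $L$.

Finally, $q(x-f(x))=q'(x-f'(x))$ a.e., and $f'$ does not depend on $x_L$. This gives (4) for a.e. $(b,t)$. Both sides are continuous in $t$, so for a.e. $b$ it holds for every $t$. ∎

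### C.3 Proof of Lemma 4.2

Put $M(u,\theta)=\int\exp(i\theta\cdot v)Q(u,v)\,dv$, which is entire in $u$. After multiplying $Q$ by a constant, we may assume
$$H(u,\theta):=-\log|M(u,\theta)|\ \ge\ \frac{c|\theta|^2}{2}+\frac{9-(\operatorname{Im}u)^2}{2c}. \tag{7}$$
Let $h(\theta)=\min_{|u-2i|\le1}H(u,\theta)$. Then $h(\theta)\ge c|\theta|^2/2$, and $h$ is finite near zero. If $h(\theta)=\infty$, then $H(\cdot,\theta)\equiv\infty$ and $\theta$ contributes nothing to the integrals below. We therefore consider only $\theta$ with $h(\theta)<\infty$.

*Step 1: $H(u,\theta)$ is close to $h(\theta)$.* Fix $R>0$ and $0<\eta\le1/2$. Apply the three circles theorem about $2i$ with radii $1$, $R+6$ and $(R+6)^{1/\eta}$, using (7) on the outer circle. This gives a constant $C=C(R,\eta,c)\ge0$, independent of $\theta$, such that
$$\omega(u):=H(u,\theta)-(1-\eta)h(\theta)+C\ge0\qquad\text{for }|u|\le R+4 .$$

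The function $\omega$ is superharmonic. It equals $\eta h+C$ at some point $u^*$ with $|u^*-2i|\le1$. Consider the upper half-disc of radius $R+4$. Its harmonic measure seen from $u^*$ has density at least $1/A$ on $[-R,R]$, where $A$ depends only on $R$. Hence $\int_{-R}^R\omega\,du\le A(\eta h+C)$.

Since $|H-h|\le\omega+\eta h+C$, we obtain
$$\int_{-R}^R|H-h|\,du\le(A+2R)(\eta h+C).$$
Also $\min(H,h)\ge h/2-C$ on $[-R,R]$. The mean value theorem and the bound $x\exp(-x/4)\le4$ now give
$$\int_{-R}^R\big|\exp(-\varepsilon H)-\exp(-\varepsilon h)\big|\,du\le(A+2R)\exp(\varepsilon C)\,(4\eta+\varepsilon C)\exp(-\varepsilon h/4). \tag{8}$$

*Step 2: choice of scales.* Define
$$T_\varepsilon=\int\theta\theta^\top\exp(-\varepsilon h(\theta))\,d\theta,\qquad \tau(\varepsilon)=\operatorname{tr}T_\varepsilon .$$
Then $0<\tau(\varepsilon)=O(\varepsilon^{-(m+2)/2})$. There is a sequence $\varepsilon_n\to0$ with $\tau(\varepsilon_n/4)\le2^{m+3}\tau(\varepsilon_n)$. Otherwise, for some small $\varepsilon$, $\tau(4^{-k}\varepsilon)$ would grow at least like $2^{k(m+3)}$, contradicting the upper bound.

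*Step 3: the limit.* Multiply (8) by $|\theta|^2$ and integrate over $\theta$. This yields
$$\limsup_n\frac1{\tau(\varepsilon_n)}\int_{-R}^R\big\|S_{\varepsilon_n}(Q(u,\cdot))-T_{\varepsilon_n}\big\|\,du\le2^{m+5}(A+2R)\,\eta .$$
Since $\eta$ is arbitrary, the left side is zero for every $R$.

Pass to a subsequence along which $T_{\varepsilon_n}/\tau(\varepsilon_n)$ converges. Its limit $S$ is positive semidefinite with trace one. Along a further subsequence, $S_{\varepsilon_n}(Q(u,\cdot))/\tau(\varepsilon_n)\to S$ for a.e. $u$. For such $u$, the invariance in (F2) passes to the limit. ∎

### C.4 Proof of Lemma 4.3

Normalize all vectors with support $K$ to have $t$-coordinate one.

*Step 1: a common inner product.* By (F3), a reflection of $Q(u,\cdot)$ whose root has support $K$ involves only the coordinates in $K$. It therefore remains a symmetry after the other coordinates of $v$ are integrated out. Apply Lemma 4.2 to this marginal, obtaining a matrix $S$ on $\mathbb R^K$ and a null set $Z$ of exceptional values of $u$. Invariance under the sign changes of $y$ makes $S$ diagonal.

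We may assume that some slice with $u\notin Z$ has a root $\alpha$ with support $K$. Then $\alpha^\top S\alpha>0$. The corresponding $\beta$ also has support $K$, so (5) shows that no diagonal entry of $S$ vanishes. Thus $S$ is positive definite.

All angles below refer to $S$. By (5), for $u\notin Z$ the linear part of such a reflection is determined by its root and does not depend on $u$.

*Step 2: roots shared by many slices extend.* For $\alpha$ with support $K$, let
$$E_\alpha=\{u\notin Z:\ \alpha\text{ is a root of }Q(u,\cdot)\}.$$
Suppose that $E_\alpha$ is uncountable. There are a fixed $\rho$ and numbers $g(u)$ such that
$$Q(u,\ \rho v+g(u)\alpha)=Q(u,v)\qquad\text{for all }v\text{ and all }u\in E_\alpha. \tag{9}$$
Let $P_u$ and $P'_u$ be the images of $Q(u,v)\,dv$ under $\lambda(0,v)$ and $\lambda(0,\rho v)$. For $u\in E_\alpha$, $P_u$ is the translate of $P'_u$ by $g(u)\lambda(0,\alpha)$.

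The Fourier transform of the image of $Q$ under $\lambda$ is $\int\exp(i\theta\lambda(u,0))\hat P_u(\theta)\,du$. It has unbounded support, which excludes the second alternative of Lemma C.1. So $g$ is affine on $E_\alpha$, and we extend it affinely to $\mathbb R$. Both sides of (9) are now analytic in $u$, so (9) holds for all $u$. Hence $(0,\alpha)$ is a root of $Q$.

*Step 3: countably many roots suffice.* Let $\mathcal C$ consist of the normalized vectors with support $K$ that satisfy at least one of two conditions:

- all their coordinates are rational;
- their angles with all $\mathbf e_j$, $j\in K\setminus\{t\}$, are rational multiples of $\pi$.

These angles determine a normalized vector, so $\mathcal C$ is countable. Let $Z'$ be the union of $Z$ and all countable sets among the $E_\alpha$, $\alpha\in\mathcal C$. This is a null set.

Take $u\notin Z'$ and a root $\alpha$ of $Q(u,\cdot)$ with support $K$. If $\alpha\in\mathcal C$, then $E_\alpha$ contains $u$ and so is uncountable. Step 2 applies.

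Suppose that $\alpha\notin\mathcal C$. Since $\beta_t\ne0$, the mirror of this reflection meets the $t$-axis. Take the intersection point as the origin, noting that it is fixed by the sign changes of $y$. Let $\Gamma$ be the closed subgroup of $O(\mathbb R^K)$ generated by the reflection and the sign changes $\sigma_j$, $j\in K\setminus\{t\}$. It preserves $Q(u,\cdot)$. We claim that $\Gamma=O(\mathbb R^K)$.

The angle between $\alpha$ and some $\mathbf e_j$, $j\ne t$, is an irrational multiple of $\pi$. Hence $\Gamma\supseteq O(V)$ for the plane $V=\operatorname{span}(\alpha,\mathbf e_j)$.

If $V\ne\mathbb R^K$, choose $i\in K\setminus\{t\}$ with $\mathbf e_i\notin V$, and put $V'=V+\mathbb R\mathbf e_i$. Because $\alpha\in V$ and $\alpha_i\ne0$, the space $\sigma_iV$ is a hyperplane of $V'$ different from $V$. The Lie algebra of $\Gamma$ contains both $\mathfrak{so}(V)$ and $\mathfrak{so}(\sigma_iV)$. The quotient $\mathfrak{so}(V')/\mathfrak{so}(V)\cong V$ is an irreducible real $\mathfrak{so}(V)$-module, so that Lie algebra contains $\mathfrak{so}(V')$. Thus $\Gamma\supseteq O(V')$. Iterating proves the claim.

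Consequently every rational normalized vector $\alpha'$ with support $K$ is a root of $Q(u,\cdot)$. By the case already treated, each $(0,\alpha')$ is a root of $Q$. Let $\alpha'\to\alpha$ and apply (F2). ∎

### C.5 Proof of Theorem 4.3

The vector $(1,0)$ is a root of $q$. So fix a nonempty set $J\subseteq\{1,\dots,d-1\}$ and consider $B=\{b:\operatorname{supp}a(b)=J\}$.

Replace $a_k$ by zero for $k\notin J$, which changes nothing on $B$. Then move these indices to the front, keeping the order within $J$. Each $a_k$ still depends only on earlier coordinates, and now $d-1\in J$.

For $k=1,\dots,d$, define the affine space
$$A_k(b)=\{(t,y):\ y_j=b_j+t\,a_j(b)\text{ for all }j<k\}.$$
It depends only on $b_{<k}$. We prove the following by downward induction on $k$:

$(\mathrm H_k)$ *For a.e. $b\in B$, the vector $(1,a(b))$ is a root of the restriction of $q$ to $A_k(b)$.*

Statement $(\mathrm H_d)$ follows from the hypothesis, and $(\mathrm H_1)$ is the conclusion on $B$.

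The property in $(\mathrm H_k)$ defines a Borel set of $b$. Indeed, the pairs $(b,a)$ having it form the projection of a closed set of triples $(b,a,\ell)$, with $\ell$ as in Definition 2.2. Such a projection is $\sigma$-compact.

Assume $(\mathrm H_{k+1})$, and fix $b_{<k}$ for which the section of $B$ is nonempty. This also fixes $a_k$. On $A_k(b)$ use the coordinates
$$u=y_k-a_kt,\qquad v=(t,y_{k+1},\dots,y_{d-1}),$$
and let $Q(u,v)$ be the restriction of $q$. By (F1), $Q\in\mathcal S$, and $Q$ is even in each $y_j$ with $j>k$. The slice $u=b_k$ is $A_{k+1}(b)$. For $b\in B$, the vector $(1,a(b))$ has coordinates $(0,\alpha)$, where $\alpha$ has support
$$K=\{t\}\cup\{y_j:\ j\in J,\ j>k\}.$$

We check the hypotheses of Lemma 4.3 with $\lambda=y_{d-1}$. If $k<d-1$, this is a coordinate in $K$. If $k=d-1$, it equals $u+a_kt$ with $a_k\ne0$. In both cases $\lambda(0,\alpha)\neq0$ for every $\alpha$ with support $K$.

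The image of $Q$ under $\lambda$ has density $\int w(e)\,q^e_{d-1}\,d\mu(e)$, where
$$w(e)=\int q_t^e(t)\prod_{j<k}q_j^e(b_j+ta_j)\,dt$$
and $q_t^e$ is the conditional density of the $t$-coordinate. We have $0<w\le(2\pi c)^{-(k-1)/2}$. Regularity therefore gives the second hypothesis.

By Lemma 4.3, for $b_k$ outside a null set and all $b_{>k}$ with $b\in B$, the root property on $A_{k+1}(b)$ implies it on $A_k(b)$. Fubini's theorem gives $(\mathrm H_k)$. ∎

### C.6 Completion of the proof

*Sufficiency.* Suppose that no oblique root satisfies (3) for any node. Let $(f',q')$ be a symmetric model with the same pooled law, and let $L$ be last in a causal order of $f'$.

The right side of (4) is symmetric about $t=g(b)$. By Theorem 4.3, $(1,a(b))$ is a root of $q$ for a.e. $b$. Its support contains $L$ and, for a.e. $b$, lies in $\{L\}\cup Ch(L)$. It cannot be oblique, so $a=0$ a.e. Thus $L$ has no children in $\mathcal G(f)$ either.

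The conditional law of $X_L$ given $X_{-L}$ is now symmetric about both $f_L(X)$ and $f'_L(X)$. A probability law has at most one center of symmetry, so $f_L=f'_L$ a.e.

Replace $X_L$ by $X_L-f_L(X)$. The two models still have a common pooled law, and their noises and other mechanisms are unchanged. Node $L$ is now isolated in both, and we move it to the front of both orders. No edge has been added, so the assumption about (3) still holds. After $d$ such steps we have $f=f'$ a.e.

This proves the last assertion of the theorem, and with it (c)⇒(a). The implication (a)⇒(b) is trivial.

*Necessity.* Suppose that $q$ has an oblique root. We first find an invertible, non-monomial matrix $T$ such that the law of $Tz$ is invariant under sign changes.

By (F2)–(F4), after a diagonal rescaling $\tilde z$ of $z$, the reflection is $\rho=I-2\alpha\alpha^\top$ with $|\alpha|=1$ and $\alpha_i\alpha_j\ne0$ for some $i\ne j$. There are two cases.

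- If $\rho$ is not monomial, take $Tz=\rho\tilde z$, which has the law of $\tilde z$.
- If $\rho$ is monomial, it exchanges coordinates $i$ and $j$ up to sign. Obtain $Tz$ from $\tilde z$ by replacing $(\tilde z_i,\tilde z_j)$ with $(\tilde z_i+\tilde z_j,\ \tilde z_i-\tilde z_j)$.

Gaussian elimination gives $T=\Pi BU$. Here $\Pi$ is monomial, $B$ is unit lower triangular and $U$ is unit upper triangular. Set $X=Uz$, which is the linear model with noise $z$ and $f(x)=x-U^{-1}x$.

The vector $z'=BX=\Pi^{-1}Tz$ has a sign-invariant law. By (F1), its density is $\pi'*\varphi_{c'}$ for some $c'>0$. Dividing Fourier transforms shows that $\pi'$ is sign-invariant. By Section 2, $X$ therefore also follows a symmetric model with $f'(x)=x-Bx$.

The edges of $f$ point to smaller indices and those of $f'$ point to larger ones. The two graphs are not both empty, since $T$ is not monomial. Hence they differ, and (b) fails. ∎

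## Appendix D: Remaining Proofs

**Proof of Corollary 4.1.** Rescale the coordinates so that the reflections preserving $q$ are orthogonal. Group the roots into connected components under non-orthogonality. The spans of the components are mutually orthogonal. They are coordinate blocks, because every $\mathbf e_j$ is a root.

An oblique root lies in a block of dimension $m\ge2$. The closed group generated by the reflections of that block acts irreducibly on it and contains $-I$. An infinite, closed, irreducible subgroup of $O(m)$ generated by reflections equals $O(m)$ [21], and so contains $B_m$. The finite irreducible reflection groups of rank at least two that contain $-I$ are exactly those listed [22].

Conversely, each listed group is irreducible of rank at least two, so it is not generated by coordinate sign changes. It therefore has an oblique root. ∎

**Proof of Corollary 4.2.** By (3), it suffices to show that the support of an oblique root $\alpha$ contains two indices of equal kurtosis. Rescale $z$ to have identity covariance, so that its linear symmetries are orthogonal. Take $|\alpha|=1$ and put $\kappa(v)=\mathbb E(v\cdot z)^4$.

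Let $j\in\operatorname{supp}\alpha$ and $\cos\psi=\alpha_j$. On the unit circle of $\operatorname{span}(\alpha,\mathbf e_j)$, the function $\kappa$ has only the frequencies $0$, $2$ and $4$. It is invariant under rotation by $2\psi$. Since $0<|\alpha_j|<1$, it is constant on this circle unless $\alpha_j^2=1/2$. Hence $\kappa(\mathbf e_j)=\kappa(\alpha)$ whenever $\alpha_j^2\notin\{0,1/2\}$.

If there are two such indices, we are done. Otherwise $|\alpha|=1$ forces $\alpha_i^2=\alpha_j^2=1/2$ for some $i\ne j$. The reflection then exchanges $z_i$ and $z_j$ up to sign, so their kurtoses agree. ∎

**Proof of Theorem 4.2.** Finite Gaussian models have a floor and are regular. Let $z_j$ have mean $m_j^e$ and precision $\lambda_j^e$ in environment $e$. Let $L$ be last in a causal order of the competitor, and apply Lemma 4.1. Index the $t$-coordinate by $0$, and set $a_0=1$, $b_0=0$.

The left side of (4) is a positive combination of Gaussian densities in $t$. Their precisions and means are
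$$\Lambda^e(b)=\sum_{j\ge0}\lambda_j^ea_j^2,\qquad \nu^e(b)=\frac1{\Lambda^e(b)}\sum_{j\ge0}\lambda_j^ea_j(m_j^e-b_j).$$
The right side is a positive combination of finitely many fixed Gaussian densities, all shifted by $g(b)$. Distinct Gaussian densities are linearly independent. Hence, outside a null set, each $\Lambda^e(b)$ and each difference $\nu^e(b)-\nu^{\tilde e}(b)$ takes only finitely many values. In particular $a$ is bounded there.

Fix two environments $e,\tilde e$ and put
$$\gamma_j(b)=\frac{\lambda_j^e}{\Lambda^e(b)}-\frac{\lambda_j^{\tilde e}}{\Lambda^{\tilde e}(b)} .$$
There are constants $C,\delta>0$ such that, for a.e. $b$,
$$\Big|\sum_{j\ge1}\gamma_ja_jb_j\Big|\le C,\qquad |\gamma_ja_j|\le C,\qquad |\gamma_j|\ge\delta\ \text{ whenever }\gamma_j\ne0. \tag{10}$$

Suppose that $L$ has a child, and let $k$ be the first index for which $a_k$ is not a.e. zero. Consider those $b$ with $a_k\ne0$ that satisfy
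$$\delta\,|a_jb_j|>C+C\sum_{i<j}|b_i|\qquad\text{for every }j\ge1\text{ with }a_j\ne0 .$$
They form a set of positive measure. To see this, choose $b_{<k}$ with $a_k\neq0$ and $a_1=\dots=a_{k-1}=0$. Then choose $b_k,b_{k+1},\dots$ large enough in turn, which is possible because $a_j$ depends only on $b_{<j}$.

Take such a $b$ satisfying (10). If $\gamma_ja_j\ne0$ for some $j\ge1$, the term with the largest such $j$ would violate the first bound in (10). So $\gamma_ja_j=0$ for all $j\ge1$, and in particular $\gamma_k=0$. Since $\sum_{j\ge0}\gamma_ja_j^2=1-1=0$, we also have $\gamma_0=0$.

It follows that $\lambda_0^e/\lambda_k^e=\lambda_0^{\tilde e}/\lambda_k^{\tilde e}$. The two environments were arbitrary, so this contradicts the hypothesis on the edge from $L$ to this child.

Thus $L$ has no children in either model. Comparing the largest component mean in the conditional law of $X_L$ given $X_{-L}$ shows that $f_L-f'_L$ is a.e. constant. Absorb this constant into the competitor's noise, replace $X_L$ by its residual, and repeat as in Appendix C.6. ∎
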